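\documentclass[11pt]{article}
\usepackage[hmargin=1.3in,vmargin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{hyp}[defi]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Lab}{\mathcal{L}_{a,b}}
\newcommand{\hq}{\widehat q}
\newcommand{\hr}{\widehat r_f}
\newcommand{\hh}{\widehat h}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of the Rademacher Bounds for\\
Learning Value-at-Risk and Expected Shortfall}
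\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the non-asymptotic error bounds of Barrera, Cr\'epey, Gobet, Nguyen and Saadeddine for learning a conditional value-at-risk (VaR) and a conditional expected shortfall (ES). A four-line inequality about one observation produces a supermartingale that starts at the Rademacher complexity of the hypothesis space and ends above the excess risk. This replaces the usual sequence of McDiarmid's inequality, ghost-sample symmetrization, the contraction principle and a union bound. The assumptions are unchanged and the constants are slightly smaller.
\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
A conditional VaR can be learned by quantile regression, after which the gap between ES and VaR can be learned by least squares. The main result of \citet{BCGNS} is a pair of high-probability error bounds for these two steps, their Theorems 3.2 and 3.3. The bounds hold for arbitrary hypothesis spaces, have explicit constants and allow heavy-tailed losses. The neural network estimates of that paper come from inserting a complexity bound into them. The purpose of this note is to prove both theorems from first principles by a simpler argument.

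\paragraph{Contribution in relation to the literature.}
The original proof follows the standard route of \citet{BM}. This is also the simplest earlier route that we know of. See \citet[Chapter 26]{SSBD} and \citet[Theorem 3.3 and Lemma 5.7]{MRT}, or \citet[Theorem 9.5]{BSS} for a recent account of its first half. It has four stages:
\begin{enumerate}
\item McDiarmid's inequality, proved by an induction over the sample, compares a uniform deviation with its mean.
\item Symmetrization with a second, ``ghost'' sample bounds this mean by the Rademacher complexity of the losses.
\item The contraction principle of \citet{LT}, proved by another induction over the sample, passes from losses to hypotheses. Its short proof is due to \citet{MZ}.
\item A separate deviation bound for the best hypothesis is added through a union bound.
\end{enumerate}
\citet{BCGNS} quote the first three stages from the literature.

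The proof below has one induction, one sample and one exceptional event, and the complexity of the losses never appears. The point is that splitting a supremum into two halves compares one centered loss directly with one Rademacher term, see \eqref{e:chain}. The induction needed for concentration then does the rest of the work. The only probabilistic tools are Jensen's and Markov's inequalities and Hoeffding's lemma for a single bounded variable, whose proof is included.

Several ideas are borrowed. The last two lines of \eqref{e:chain} are the two-point argument of \citet{MZ}, also used by \citet{Maurer}. The process \eqref{e:V}, which combines observed past losses with a random Rademacher future, is modelled on the random playout relaxations of \citet{RSS}; see also \citet{BDGR}. Those works use such processes to bound the regret of online algorithms, and \citet{RS} relate regret bounds to tail bounds. The exponential moment step is that of \citet{Hoeffding} and \citet{Azuma}. The reduction of the ES bound to a bounded regression condenses the one in \citet{BCGNS}. What we claim is the simpler proof. The gain in the constants could also be obtained from the classical tools.

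Other analyses of two-step ES regression concern specific models, such as linear ones in \citet{HTZ} and deep networks in \citet{YTWZ}.

\paragraph{Outline of the paper.}
Section \ref{s:alg} fixes the notation and the estimators. Section \ref{s:cv} states the two bounds. Section \ref{s:repr} verifies the facts about VaR and ES that are needed, and Section \ref{s:proofs} proves the bounds.

\section{The Learning Algorithm for VaR and ES}\label{s:alg}

Let $Z=(X,Y)$, where $X$ takes values in a Polish space $\cX$ and $Y$ is real and integrable. Let $F_x(y)$ be a jointly Borel version of the cdf of $Y$ given $X=x$. We write $\|\cdot\|$ for the norm of $L^2(\PP)$, and $\|g\|=\|g(X)\|$ for a function $g$ on $\cX$.

\begin{defi}
Given $\alpha\in(0,1)$, the conditional VaR and ES are
\[
q(x)=\min\{y:F_x(y)\ge\alpha\},\qquad
s(x)=\frac{1}{1-F_x(q(x)-)}\int_{[q(x),\infty)}y\,F_x(dy),
\]
and $r=s-q$. The function $q$ is Borel because $\{q\le t\}=\{x:F_x(t)\ge\alpha\}$.
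\end{defi}

The following standing assumption is that of \citet{BCGNS}.

\begin{hyp}\label{a:tube}
For some Borel functions $a,b$ with $D:=\|b-a\|_{L^\infty(\PP_X)}\in(0,\infty)$, and for $\PP_X$ almost every $x$, the law $F_x$ has a density $\dot F_x$ on $[a(x),b(x)]$ and $F_x(a(x))<\alpha<F_x(b(x))$.
\end{hyp}

After discarding a Borel null set of $x$, we therefore have everywhere
\begin{equation}\label{e:basic}
a(x)<q(x)<b(x)\le a(x)+D,\qquad F_x(q(x)-)=F_x(q(x))=\alpha .
\end{equation}
Let $\Lab$ be the set of Borel functions $f$ with $a\le f\le b$.

\subsection{The Estimators as Minimizers}

The pinball loss, and the rescaled exceedance over $f\in\Lab$, are
\[
\phi(y,u)=\frac{(y-u)^+}{1-\alpha}+u,\qquad
w_f(x,y)=\frac{(y-f(x))^+}{1-\alpha}.
\]
Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be independent copies of $Z$, and let $Y_i^{a,b}=a(X_i)\vee Y_i\wedge b(X_i)$. Fix a class $\cF\subseteq\Lab$, a constant $B>0$ and a class $\cG$ of Borel functions $\cX\to[0,B]$. The estimators of $q$ and of $r$, which are assumed to exist, are
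\begin{equation}\label{e:erm}
\hq\in\argmin_{f\in\cF}\sum_{i=1}^n\phi\big(Y_i^{a,b},f(X_i)\big),\qquad
\hr\in\argmin_{g\in\cG}\sum_{i=1}^n\big(B\wedge w_f(Z_i)-g(X_i)\big)^2 .
\end{equation}
Norms involving an estimator are computed with the sample held fixed.

\section{Convergence Analysis}\label{s:cv}

Let $U,U_1,\dots,U_n$ be independent uniform signs, independent of $Z$ and of the sample.

\begin{defi}\label{d:rad}
The Rademacher complexity of a class $\cH$ of functions on $\cX$ is
\[
\cR_n(\cH)=\E\Big[\E_U\sup_{h\in\cH}\frac1n\sum_{i=1}^nU_ih(X_i)\Big],
\]
where $\E_U$ averages over the signs only. Since the signs are centered, $\cR_n(\cH)$ does not change when a fixed function is added to every member of $\cH$.
\end{defi}

As usual, estimators and suprema are taken to be measurable (see Remark \ref{r:meas}).

\subsection{A Priori Error Bound for VaR}

The error of $f\in\Lab$ is measured with the weight
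\begin{equation}\label{e:gamma}
\gamma_f(x)=\frac{1}{(f(x)-q(x))^2}\int\big(\phi(y,f(x))-\phi(y,q(x))\big)F_x(dy),
\end{equation}
which is nonnegative by Lemma \ref{l:repr}. Where $f(x)=q(x)$ one sets $\gamma_f(x)=\dot F_x(q(x))/(2(1-\alpha))$, a value that plays no role below.

\begin{theorem}\label{t:var}
Let Assumption \ref{a:tube} hold, and let $\kappa=\alpha\vee(1-\alpha)$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
\begin{equation}\label{e:var}
\big\|(\hq-q)\sqrt{\gamma_{\hq}}\big\|^2\le\inf_{f\in\cF}\big\|(f-q)\sqrt{\gamma_f}\big\|^2
+\frac{\kappa}{1-\alpha}\Big(2\cR_n(\cF)+D\sqrt{\frac{2\log(1/\delta)}{n}}\Big).
\end{equation}
In particular, on the same event,
\begin{equation}\label{e:varorig}
\begin{aligned}
(1-\alpha)^{1/2}\big\|(\hq-q)\sqrt{\gamma_{\hq}}\big\|
&\le(1-\alpha)^{1/2}\inf_{f\in\cF}\big\|(f-q)\sqrt{\gamma_f}\big\|\\
&\quad+\Big(2(2-\alpha)\cR_n(\cF)+D\sqrt{\frac{2\log(2/\delta)}{n}}\Big)^{1/2}.
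\end{aligned}
\end{equation}
\end{theorem}
\begin{proof}
Given in Section \ref{ss:var}.
\end{proof}

\begin{rem}
Inequality \eqref{e:varorig} is Theorem 3.2 of \citet{BCGNS}. The weighted norm is printed there as $\|(f-q)\gamma_f\|$, but the proof identifies its square with $\E[\gamma_f(X)(f(X)-q(X))^2]$, which is our reading. The square root cannot be left out. Take $n=1$, $\alpha=1/2$, $X$ constant, $Y$ uniform on $[a,b]=[0,\theta]$, and let $\cF$ consist of the constants in $[0,\theta]$. Then $\gamma_f=1/\theta$ and $\hq=Y_1$. Hence $\|(\hq-q)\gamma_{\hq}\|$ is uniform on $[0,1/2]$ for every $\theta$, whereas the right-hand side tends to $0$ with $\theta$.
\end{rem}

\subsection{A Priori Error Bound for ES$-$VaR}

\begin{theorem}\label{t:es}
Let Assumption \ref{a:tube} hold and let $Y$ be square integrable. Fix $f\in\Lab$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
\begin{equation}\label{e:es}
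\begin{aligned}
\|\hr-r\|\le\inf_{g\in\cG}\|g-r\|
&+2\Big(\frac{\|f-q\|}{1-\alpha}+\Big\|\Big(\frac{(Y-q(X))^+}{1-\alpha}-B\Big)^+\Big\|\Big)\\
&+B\Big(\frac{4\cR_n(\cG)}{B}+\sqrt{\frac{2\log(1/\delta)}{n}}\Big)^{1/2}.
\end{aligned}
\end{equation}
\end{theorem}
\begin{proof}
Given in Section \ref{ss:es}.
\end{proof}

\begin{rem}
This is Theorem 3.3 of \citet{BCGNS}, with $\log(1/\delta)$ in place of $\log(2/\delta)$. As in that theorem, $f$ does not depend on the sample. By conditioning, $f$ may also be a VaR estimator trained on independent data.
\end{rem}

\appendix
\section{Value-at-Risk and Expected Shortfall Identities}\label{s:repr}

The following facts are classical. Formula \eqref{e:knight} is a form of the identity of \citet{Knight}, and the formula for $r$ is that of \citet{RU}.

\begin{lem}\label{l:repr}
{\rm\textbf{(i)}} For all real $y,u,v$,
\begin{equation}\label{e:knight}
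(1-\alpha)\big(\phi(y,u)-\phi(y,v)\big)=\int_v^u(\mathbf 1_{y\le t}-\alpha)\,dt .
\end{equation}
{\rm\textbf{(ii)}} For $f\in\Lab$, we have $\gamma_f\ge0$ and $\E[\phi(Y,f(X))-\phi(Y,q(X))]=\|(f-q)\sqrt{\gamma_f}\|^2$.

\noindent
{\rm\textbf{(iii)}} If $Y$ is square integrable, then so is $w_q(Z)$, and $r(X)=\E[w_q(Z)\,|\,X]$.
\end{lem}

\begin{proof}
(i) The function $t\mapsto(y-t)^++(1-\alpha)t$ has slope $-\alpha$ to the left of $y$ and slope $1-\alpha$ to the right.

(ii) By (i), the integral in \eqref{e:gamma} equals $(1-\alpha)^{-1}\int_{q(x)}^{f(x)}(F_x(t)-\alpha)\,dt$. This is nonnegative because $F_x$ is nondecreasing and $F_x(q(x))=\alpha$. Now multiply \eqref{e:gamma} by $(f(x)-q(x))^2$ and integrate in $x$.

(iii) Given $X$, the event $|Y|\ge|q(X)|$ has probability at least $\alpha\wedge(1-\alpha)$. Thus $(\alpha\wedge(1-\alpha))|q(X)|\le\E[|Y|\,|\,X]$, which gives the square integrability. By \eqref{e:basic}, $[q(x),\infty)$ has mass $1-\alpha$ under $F_x$, so that $s(x)-q(x)=(1-\alpha)^{-1}\int(y-q(x))^+F_x(dy)$.
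\end{proof}

\section{Proofs of the Error Bounds}\label{s:proofs}

\subsection{A Supermartingale Bound on the Excess Risk}

\begin{lem}\label{l:key}
Let $\cH$ be a uniformly bounded class of Borel functions on $\cX$. For $h\in\cH$, let $\ell_h$ be a bounded Borel function on $\cX\times\R$, with mean $\Theta(h)=\E\,\ell_h(Z)$. Suppose that, for some $c,L>0$,
\begin{equation}\label{e:lip}
|\ell_g(x,y)-\ell_h(x,y)|\le \min\{c,\;L|g(x)-h(x)|\}\qquad\text{for all }g,h,x,y.
\end{equation}
If $\hh$ minimizes $\sum_{i=1}^n\ell_h(Z_i)$ over $\cH$ and $\delta\in(0,1)$, then, with probability at least $1-\delta$,
\begin{equation}\label{e:key}
\Theta(\hh)\le\inf_{h\in\cH}\Theta(h)+2L\cR_n(\cH)+c\sqrt{\frac{2\log(1/\delta)}{n}} .
\end{equation}
\end{lem}

\begin{proof}
It suffices to prove \eqref{e:key} with the infimum replaced by $\Theta(h_0)$, for any fixed $h_0\in\cH$, because the corresponding events decrease to the event \eqref{e:key} as $\Theta(h_0)\downarrow\inf\Theta$. Subtracting $\ell_{h_0}$ from every $\ell_h$, we may then assume that $\ell_{h_0}=0$ and hence $|\ell_h|\le c$.

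\medskip\noindent\emph{One observation.} For every bounded $A:\cH\to\R$,
\begin{equation}\label{e:chain}
\begin{aligned}
\E\sup_h\big\{A(h)+\Theta(h)-\ell_h(Z)\big\}
&\le\sup_g\big\{\tfrac{A(g)}2+\Theta(g)\big\}+\E\sup_h\big\{\tfrac{A(h)}2-\ell_h(Z)\big\}\\
&\le\E\sup_{g,h}\big\{\tfrac{A(g)+A(h)}2+\ell_g(Z)-\ell_h(Z)\big\}\\
&\le\E\sup_{g,h}\big\{\tfrac{A(g)+A(h)}2+Lg(X)-Lh(X)\big\}\\
&=\E\sup_h\big\{A(h)+2LUh(X)\big\}.
\end{aligned}
\end{equation}
The first line splits the supremum. The second uses $\sup\E\le\E\sup$. The third uses \eqref{e:lip}, where the absolute value can be dropped because $g$ and $h$ may be exchanged. The fourth is the average over $U=\pm1$.

\medskip\noindent\emph{The whole sample.} For $0\le k\le n$, set
\begin{equation}\label{e:V}
V_k=\E\Big[\sup_h\Big\{\sum_{i\le k}\big(\Theta(h)-\ell_h(Z_i)\big)+2L\sum_{i>k}U_ih(X_i)\Big\}\,\Big|\,Z_{1:k}\Big].
\end{equation}
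Then $V_0=2Ln\cR_n(\cH)$. Also $V_n\ge n\Theta(\hh)$, since $\sum_i\ell_{\hh}(Z_i)\le\sum_i\ell_{h_0}(Z_i)=0$.

The expressions in braces for $V_k$ and $V_{k-1}$ differ only in their $k$th term. Let $A(h)$ be the sum of the other $n-1$ terms, so that $A$ is independent of $(Z_k,U_k)$. Applying \eqref{e:chain} to $(Z_k,U_k)$ with all other variables frozen, and then averaging over $(Z_i,U_i)_{i>k}$, gives
\[
\E[V_k\,|\,Z_{1:k-1}]\le V_{k-1}.
\]
Moreover, as $|\ell_h|\le c$, the variable $V_k$ lies within $c$ of $\E[\sup_h\{A(h)+\Theta(h)\}\,|\,Z_{1:k}]$, which depends on $Z_{1:k-1}$ only.

If a random variable $V$ lies within $c$ of a constant, then $\log\E e^{\lambda V}\le\lambda\E V+\lambda^2c^2/2$ (Hoeffding's lemma). Indeed, the second derivative in $\lambda$ of the left-hand side is the variance of $V$ under the law tilted by $e^{\lambda V}$, which is at most $c^2$. Hence, for $\lambda>0$,
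\[
\E[e^{\lambda V_k}\,|\,Z_{1:k-1}]\le e^{\lambda V_{k-1}+\lambda^2c^2/2},
\qquad\text{and so}\qquad
\E e^{\lambda(V_n-V_0)}\le e^{n\lambda^2c^2/2}.
\]
For $t>0$, Markov's inequality with $\lambda=t/c^2$ yields
\[
\PP\big[\Theta(\hh)>2L\cR_n(\cH)+t\big]\le\PP[V_n-V_0>nt]\le e^{-nt^2/(2c^2)}.
\]
The right-hand side equals $\delta$ for $t=c\sqrt{2\log(1/\delta)/n}$.
\end{proof}

\begin{rem}\label{r:meas}
The intermediate suprema require no additional assumption. If $\hh(x)$ is jointly Borel in the sample and $x$, replace $\cH$ by the range of $\hh$ together with $h_0$. This does not increase the complexity. Each supremum above is then taken over a parameter in a standard Borel space, of a jointly Borel function. Its strict superlevel sets are projections of Borel sets, hence universally measurable.
\end{rem}

\subsection{Proof of Theorem \ref{t:var}}\label{ss:var}

Take $\cH=\{f-q:f\in\cF\}$, which is bounded by $D$ and has $\cR_n(\cH)=\cR_n(\cF)$, and set
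\[
\ell_{f-q}(x,y)=(1-\alpha)\big(\phi(y,f(x))-\phi(y,q(x))\big)=\int_{q(x)}^{f(x)}(\mathbf 1_{y\le t}-\alpha)\,dt .
\]
The integrand is at most $\kappa$ in absolute value, so these losses are bounded and \eqref{e:lip} holds with $L=\kappa$ and $c=\kappa D$. For $a(x)<t<b(x)$, the integrand does not change when $y$ is clipped to $[a(x),b(x)]$. By \eqref{e:erm}, $\hq-q$ therefore minimizes $\sum_i\ell_h(Z_i)$. Finally, $\Theta(f-q)=(1-\alpha)\|(f-q)\sqrt{\gamma_f}\|^2$ by Lemma \ref{l:repr}(ii). Thus \eqref{e:key} is \eqref{e:var}. Inequality \eqref{e:varorig} follows from $\kappa\le1\le2-\alpha$ and $\sqrt{u+v}\le\sqrt u+\sqrt v$. \qed

\subsection{Proof of Theorem \ref{t:es}}\label{ss:es}

Take $\cH=\cG$ and $\ell_g(x,y)=(B\wedge w_f(x,y)-g(x))^2$. Both terms in the square lie in $[0,B]$, so \eqref{e:lip} holds with $L=2B$ and $c=B^2$. With $m(X)=\E[B\wedge w_f(Z)\,|\,X]$, the risk $\Theta(g)$ equals $\|g-m\|^2$ plus a constant. Taking square roots in \eqref{e:key} then gives, with probability at least $1-\delta$,
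\[
\|\hr-m\|\le\inf_{g\in\cG}\|g-m\|+\eta,
\]
where $\eta$ is the last term of \eqref{e:es}. By the triangle inequality on each side,
\[
\|\hr-r\|\le\inf_{g\in\cG}\|g-r\|+2\|m-r\|+\eta .
\]
Lemma \ref{l:repr}(iii) and the conditional Jensen inequality give $\|m-r\|\le\|B\wedge w_f(Z)-w_q(Z)\|$. Pointwise,
\[
|B\wedge w_f-w_q|\le|B\wedge w_f-B\wedge w_q|+(w_q-B)^+\le\frac{|f-q|}{1-\alpha}+(w_q-B)^+ .
\]
Taking norms proves \eqref{e:es}. \qed

\end{document}
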